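# Generalized Hyperbolic Mixtures Fitted to Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of generalized hyperbolic distributions have Gaussian mixtures as a limiting case. We determine what likelihood estimation returns when the data come from that limiting case, in any dimension $p\ge2$ and for any known number of components. Under bounds that exclude degenerate solutions, and with probability tending to one, the likelihood equations have no root that fits nearly as well as the true model. At the maximum of the likelihood, every component is variance-gamma, is skew-$t$, or has a singular scale matrix. Each estimated location either has a random limit different from the true location or diverges at rate $\sqrt n$, and we give the joint limit law. For one component, divergence has limiting probability greater than one half. The likelihood ratio statistic for normality is then stochastically larger in the limit than the chi-bar-squared law obtained from score calculations, and the excess is due to the free index parameter.

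## 1 Introduction

In model-based clustering, a population is described by a density $f=\sum_{g=1}^G\pi_gf_g$, and clusters are identified with the components $f_g$. Gaussian components are the traditional choice. Browne and McNicholas (2015) proposed generalized hyperbolic (GH) components with a freely estimated index parameter. One attraction of their model is that Gaussian, skew-$t$ and variance-gamma components all arise as limits. They illustrate this by fitting it to simulated Gaussian clusters and comparing true and estimated parameters. Their estimate is the root of the likelihood equations with the largest local maximum. In this paper, we ask what that experiment produces in large samples.

The closest earlier work is by Mencía and Sentana (2012). They standardize a single GH distribution and observe that its skewness and one tail parameter are unidentified at the Gaussian limit. They derive score tests of normality, including a one-sided version with limit law $\frac12\chi^2_p+\frac12\chi^2_{p+1}$, which they report to be equivalent to the likelihood ratio test. Estimation at the Gaussian limit is understood for the symmetric $t$-distribution (Hjort, 1994) and the skew-normal distribution (Rotnitzky et al., 2000), and in both cases the location estimate is consistent. Yoshida and Yoshida (2022) treat the generalized inverse Gaussian distribution at its gamma boundary, and van Wyk et al. (2026) study flat regions of the univariate GH likelihood numerically. We know of no limit theory for the GH estimates under normality, even for $G=1$.

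We use the tangent cone method of Chernoff (1954). The cone turns out to have two branches, of which score calculations at fixed skewness detect only one. On each branch, one parameter has no first-order effect on the density, so the cone alone does not determine the estimates. A higher-order expansion shows that the likelihood is monotone in that parameter, which drives the estimate out of the GH family.

Section 2 sets up the model and the limiting problem. The main results are stated in Section 3 and made explicit for one component in Section 4. Section 5 is a discussion, and proofs are in the appendices.

## 2 Methodology

### 2.1 Generalized Inverse Gaussian Distribution

A generalized inverse Gaussian variable with concentration $\omega>0$, index $\lambda$ and unit scale has density proportional to $w^{\lambda-1}\exp\{-\omega(w+1/w)/2\}$. Set
$$\nu=\sqrt{\lambda^2+\omega^2},\qquad \gamma=\lambda/\nu,\qquad \Psi_\gamma(y)=\cosh y-1+\gamma(\sinh y-y).$$
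Up to scale, this variable is $e^Y$, where $Y$ has density proportional to $\exp\{-\nu\Psi_\gamma(y)\}$. The latter definition also covers $\gamma=1$ and $\gamma=-1$, which give the gamma and inverse gamma distributions and correspond to $\omega=0$. For $\nu>2$, put
$$W=e^Y/\mathbb E[e^Y],\qquad \varepsilon^2=\operatorname{Var}W.$$
As $\nu\to\infty$ we have $\nu\varepsilon^2\to1$, and $\varepsilon$ can replace $\nu$ as a coordinate (Appendix A).

### 2.2 Generalized Hyperbolic Distribution

A GH vector is $X=\mu+W\beta+\sqrt W\,\Sigma^{1/2}U$, where $U\sim\mathcal N_p(0,I)$ is independent of $W$. Normalizing $W$ to have mean one rescales the skewness $\beta$ and the scale matrix $\Sigma$, but leaves the location $\mu$ unchanged. Let $m$ and $V$ be the mean and covariance of $X$, and put $u=\varepsilon V^{-1/2}\beta$. Then
$$\mu=m-V^{1/2}u/\varepsilon,\qquad \Sigma=V^{1/2}(I-uu')V^{1/2}.\tag{1}$$

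We use the parameters $(m,V,u,\nu,\gamma)$. A component is *proper* if $\nu<\infty$, $|\gamma|<1$ and $|u|<1$. These are the components of Browne and McNicholas (2015) with $\nu>2$, smoothly reparameterized. The boundary consists of the variance-gamma ($\gamma=1$), skew-$t$ ($\gamma=-1$) and Gaussian ($\nu=\infty$, $\varepsilon=0$) distributions, together with the distributions with singular $\Sigma$ ($|u|=1$). The last of these still have densities.

### 2.3 The Mixture Model and Its Tangent Cone

Throughout, $p\ge2$ and $X_1,\dots,X_n$ is a sample from $f_0=\sum_{g=1}^G\pi_g^0\phi_g^0$. Here $\pi_g^0>0$, and the $\phi^0_g$ are distinct $\mathcal N_p(m_g^0,V_g^0)$ densities. Let $\Theta$ be the compact set of parameters of $G$-component GH mixtures, boundary cases included, such that
$$\pi_g\ge c_0,\qquad |m_g|\le c_0^{-1},\qquad c_0I\preceq V_g\preceq c_0^{-1}I,\qquad p+1\le\nu_g\le\infty.$$
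The constant $c_0>0$ is small enough that the true parameters satisfy the first three bounds strictly. Some bound on $\nu_g$ is needed even for $G=1$, because a variance-gamma density with $\lambda\le p/2$ is unbounded. Write $f_\theta$ for the mixture density, $\ell(\theta)$ for the log-likelihood, and $\ell_0$ for the log-likelihood of $f_0$.

For $\xi\in\mathbb R^p$, write $q=|\xi|^2$. Given a polynomial $P(\xi)$, define its Hermite transform by $P(-\nabla)\phi=H[P]\phi$, where $\phi$ is the $\mathcal N_p(0,I)$ density. Put
$$\sigma_g[P](x)=\frac{\pi_g^0\phi_g^0(x)}{f_0(x)}\,H[P]\big((V_g^0)^{-1/2}(x-m_g^0)\big).$$
The map $(P_1,\dots,P_G)\mapsto\sum_g\sigma_g[P_g]$ is injective, as one sees by comparing rates of decay along a generic line.

Let $\mathcal E\subset L^2(f_0)$ be the space of such sums with mean zero and degrees below a sufficiently large fixed bound. Its subspace $\mathcal T$ with degrees at most two is the span of the Gaussian mixture scores. For $a\in\mathbb R^p$ with direction $\mathbf e=a/|a|$, put
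$$P_{a,v,s}(\xi)=(a'\xi)\Big\{\frac q2+\frac s6(\mathbf e'\xi)^2\Big\}+\frac v8q^2,$$
the first term being zero if $a=0$. Define
$$\mathcal C_1=\{P_{a,v,0}:v\ge0\},\qquad \mathcal C_2=\{P_{a,0,s}:|s|\le1\},\qquad \mathcal K=\mathcal T+\sum_g\sigma_g[\mathcal C_1\cup\mathcal C_2].$$

Let $Z$ be a standard Gaussian vector in $\mathcal E$. Because $\mathcal K$ is closed, it almost surely has a unique point $\hat h$ nearest to $Z$. Write $\hat h\in\mathcal T+\sum_g\sigma_g[P_{a_g,v_g,s_g}]$.

**Definition 2.1.** Component $g$ is of *type I* if $a_g\ne0$, $v_g>0$ and $s_g=0$. It is of *type II* if $a_g\neq0$, $v_g=0$ and $s_g\ne0$. Its *residual score* is $A_g=\langle Z-\hat h,\sigma_g[B_g]\rangle$, where
$$B_g=(a_g'\xi/v_g+q/2)^3\ \text{ for type I},\qquad B_g=\{q+s_g(\mathbf e_g'\xi)^2\}^2\ \text{ for type II}.$$

### 2.4 Comments

To first order, the standardized GH density is $(1+H[P_{a,v,s}])\phi$ with
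$$a=\varepsilon u,\qquad v=\varepsilon^2,\qquad s=-\gamma|u|^2.$$
The perturbation is of order $n^{-1/2}$ when $\varepsilon$ and $|u|$ are both of order $n^{-1/4}$. This gives $\mathcal C_1$, and $\gamma$ drops out. It is also of order $n^{-1/2}$ when $\varepsilon$ is of order $n^{-1/2}$ and $|u|$ is of order one. This gives $\mathcal C_2$, and $\gamma$ and $|u|$ enter only through $a$ and $s$. The residual score decides where the remaining parameter goes.

## 3 Parameter Estimation

The first result concerns roots of the likelihood equations, whether or not they are local maxima.

**Theorem 3.1.** *Fix $0<\kappa<1$. With probability tending to one, the likelihood equations have no root $\theta\in\Theta$ with proper components and $\ell(\theta)\ge\ell_0-n^\kappa$.*

*Proof.* See Appendix C.1. ∎

**Remark 1.** Consider an ascent algorithm whose proper limit points are roots of the likelihood equations, which is the usual convergence guarantee for an EM algorithm. Once its log-likelihood has passed $\ell_0-n^\kappa$, it has no proper limit point in $\Theta$, with probability tending to one.

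The second result describes the maximum when boundary cases are admitted.

**Theorem 3.2.** *Almost surely, every component is of type I or type II, and $A_g\neq0$. With probability tending to one, $\ell$ has a maximizer $\hat\theta$ in $\Theta$. After relabelling, $\hat\pi_g$, $\hat m_g$ and $\hat V_g$ are $\sqrt n$-consistent. Moreover, $Z$ and copies of the estimators can be placed on one probability space so that the following hold almost surely. The subscript $g$ is omitted.*

*(i) For a component of type I,*
$$\hat\mu-m^0\to-(V^0)^{1/2}\frac av,\qquad \hat\Sigma\to V^0,\qquad \frac{\hat\nu}{\sqrt n}\to\frac1v.$$
*For large $n$, the fitted component is exactly skew-$t$ if $A>0$ and exactly variance-gamma if $A<0$.*

*(ii) For a component of type II, put $r=|s|$ if $A>0$ and $r=1$ if $A<0$. Then*
$$\frac{\hat\mu}{\sqrt n}\to-r(V^0)^{1/2}\frac a{|a|^2},\qquad \hat\Sigma\to(V^0)^{1/2}(I-r\mathbf e\mathbf e')(V^0)^{1/2},\qquad\frac{\hat\nu}n\to\frac r{|a|^2}.$$
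*For large $n$, $\hat\gamma=-\operatorname{sign}s$ if $A>0$, and $\hat\Sigma$ is singular if $A<0$.*

*(iii) The likelihood ratio statistic of the GH mixtures against the Gaussian mixtures in $\Theta$ converges to $\|\hat h\|^2-\|\Pi_{\mathcal T}Z\|^2$, where $\Pi_{\mathcal T}$ denotes orthogonal projection.*

*For each component, all four combinations of type and sign of $A$ have positive probability.*

*Proof.* See Appendix C.2. ∎

Thus the location estimate is inconsistent for both types. For type II, even the shape of the scale matrix is estimated inconsistently.

## 4 Illustrations

### 4.1 One Component

For $G=1$, the limits depend only on $p$ after standardization. Let $F(\mathbf e)=\sum_{i,j,k}g_{ijk}e_ie_je_k$, where the $g_{ijk}$ are independent standard normal variables. Define $\zeta\sim\mathcal N_p(0,I)$ through the Laplacian, $\Delta F(\mathbf e)=\sqrt{12(p+2)}\,\zeta'\mathbf e$. Let $\eta$ be a further independent standard normal variable, and put
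$$M_p=\max_{|\mathbf e|=1,\ |s|\le1}\frac{\{\sqrt{3(p+2)}\,\zeta'\mathbf e+sF(\mathbf e)\}^2}{3(p+2)+6s+s^2}.$$

**Corollary 4.1.** *Let $G=1$.*

*(i) The likelihood ratio statistic converges in distribution to $\max\{|\zeta|^2+\eta_+^2,\ M_p\}$, and $M_p>|\zeta|^2$ almost surely.*

*(ii) Type I occurs when $|\zeta|^2+\eta_+^2>M_p$. On this event,*
$$(V^0)^{-1/2}(\hat\mu-m^0)\to-\frac{\sqrt p}{2}\,\frac{\zeta}{\eta}.$$
*On the complement, which has probability greater than $1/2$, $\hat\mu$ diverges at rate $\sqrt n$.*

*(iii) As $p\to\infty$, $M_p-|\zeta|^2$ converges in distribution to $\frac23+\frac2{\sqrt3}|\eta^*|$, with $\eta^*$ standard normal. The probability of divergence therefore tends to*
$$\mathbb E\,\Phi\Big(\sqrt{\tfrac23+\tfrac2{\sqrt3}|\eta^*|}\Big)\approx0.88,$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendix C.3. ∎

**Remark 2.** The variable $|\zeta|^2+\eta_+^2$ has the law $\frac12\chi_p^2+\frac12\chi_{p+1}^2$ of Mencía and Sentana (2012). Their score tests are unaffected by our results. However, equivalence with the likelihood ratio test fails when the index and skewness are unbounded, and the chi-bar-squared critical values are then too small.

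If $\lambda$ is held fixed, as in Protassov (2004), then $\gamma=\lambda/\nu\to0$. Part II of Appendix C.2 applies with $\mathcal C_1$ alone and gives the chi-bar-squared limit. The excess is therefore due to the free index.

### 4.2 The Original Simulation

In the Gaussian experiment of Browne and McNicholas (2015, Table 1), each cluster has 250 observations. A coordinate of a sample mean would have standard deviation below $0.08$. The reported standard deviations of the location estimates lie between $2.26$ and $2.51$. The reported index is near $-120$, and their parameter $\psi$, which vanishes on the skew-$t$ boundary, is estimated as $0.00$. Widely scattered locations and boundary estimates with a large index are what Theorem 3.2 predicts. The comparison is only qualitative, because those runs were ended by a stopping rule.

## 5 Discussion

A GH mixture fitted to Gaussian clusters recovers their proportions, means and covariances at the usual rate. It does not recover their locations $\mu_g$, and its likelihood is maximized outside the proper family. When clusters may be close to Gaussian, they should be summarized by $(\hat m_g,\hat V_g)$. A fit that approaches the skew-$t$ or variance-gamma boundary with a large index is not in itself evidence for either family.

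We have taken $G$ to be known and $p\ge2$. For $p=1$ the cone $\mathcal C_2$ lies inside $\mathcal C_1$, and the classification needs a different argument. Mixtures in which only some true components are Gaussian are also left for future work.

## Appendix A: The Density near the Gaussian Limit

Let $f_*$ be the density with $m=0$ and $V=I$, and put $\tau=1-|u|^2$. The constants $c,C,K$ may change from line to line. Near $\varepsilon=0$, "smooth" means $C^k$ up to the boundary for any prescribed $k$, on a neighbourhood that may depend on $k$.

We use Laplace's method in the following form. Let $S(y)=b_1e^y+b_2e^{-y}+b_3y+b_4$, with $b_1,b_2\ge0$, depend smoothly on parameters in a compact set and have a nondegenerate minimum $S^*$. Then, for fixed $b$,
$$\int e^{by-NS(y)}dy=N^{-1/2}e^{-NS^*}R,\tag{2}$$
where $R$ is positive and smooth in the parameters and in $1/N$ near zero. Indeed, near the minimum the Morse substitution gives a smooth even function of $N^{-1/2}$. Elsewhere, convexity gives $S-S^*\ge c(1+|y|)$, so that part and any fixed number of its derivatives are exponentially small.

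Apply (2) to $S=\Psi_\gamma(y)-\rho e^y$ with $\rho\le0$ small. It shows that $\log\mathbb E\exp(\nu\rho e^Y)=\nu\Lambda(\rho)$ plus a smooth function of $(\rho,1/\nu,\gamma)$. Here $w=\Lambda'(\rho)$ solves $\Psi_\gamma'(\log w)=\rho w$, so
$$w(0)=1,\qquad \frac{dw}{d\rho}=\frac{w^3}{1+\gamma(w-1)}.$$
Differentiating at $\rho=0$ shows that $\mathbb E[e^Y]$ and $\nu\varepsilon^2$ are smooth in $(1/\nu,\gamma)$ and equal one at $\nu=\infty$. They are therefore smooth in $(\varepsilon^2,\gamma)$. It also shows that the $j$th cumulant of $W$ is $\varepsilon^{2j-2}k_j(\varepsilon^2,\gamma)$, with $k_j$ smooth and
$$k_3(0,\gamma)=3-\gamma,\qquad k_4(0,\gamma)=15-12\gamma+3\gamma^2.$$

Put $t=u'\xi$ and $t_\varepsilon=t+\varepsilon(q-t^2)/2$. By conditioning on $W$, the formal moment generating series of $f_*$ is $e^{q/2}$ times
$$\mathcal Q=1+\sum_{j\ge1}\varepsilon^jQ_j=\exp\Big\{\frac{t_\varepsilon^2-t^2}2+\sum_{j\ge3}\varepsilon^{j-2}k_j\frac{t_\varepsilon^j}{j!}\Big\}.\tag{3}$$
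Each $Q_j$ is a polynomial in $(\xi,u)$ with coefficients smooth in $\gamma$. It vanishes at $\xi=0$ and has the parity of $j$ as a function of $u$. Direct expansion gives
$$Q_1=\frac{tq}2-\frac{\gamma t^3}6,\qquad Q_2=\frac{Q_1^2}2+\frac{(q-\gamma t^2)^2}8+\frac{t^2(2q-\gamma t^2)}4.\tag{4}$$

**Lemma A.1.** *For small $\varepsilon$ and $\varepsilon(1+|x|)^3\le1$, uniformly in $|u|\le1$ and $|\gamma|\le1$,*
$$f_*(x)/\phi(x)=1+\sum_{j=1}^6\varepsilon^jH[Q_j](x)+O\{\varepsilon^7(1+|x|)^K\}.$$
*The remainder obeys the same bound after applying $\nabla_x$, $\nabla_u$, $\partial_\gamma$ or $\varepsilon\partial_\varepsilon$.*

*Proof.* Put $z=\varepsilon x$, $c_1=\mathbb E[e^Y]$, $c_2=\nu\varepsilon^2$ and $w=e^y/c_1$. For $\tau>0$,
$$f_*(x)=\frac{\int w^{-p/2}\exp\{-S(y)/(\tau\varepsilon^2)\}\,dy}{(2\pi)^{p/2}\tau^{1/2}\int\exp\{-\nu\Psi_\gamma(y)\}\,dy},$$
where
$$S=\frac{(w-1-u'z)^2}{2w}+\tau\Big\{\frac{|z|^2-(w-1)^2}{2w}+c_2\Psi_\gamma(y)\Big\}.$$
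This $S$ has the form required in (2). At $z=0$ and $c_1=c_2=1$, it equals $(1-\tau)(\cosh y-1)+\tau\Psi_\gamma(y)$, which has second derivative one at its minimum $y=0$.

Near these values, regard $u'z,|z|^2,\tau,c_1,c_2,\gamma$ as independent variables. The local minimum $S^*$ is smooth in them and vanishes when $\tau=0$, so $S^*/\tau$ is smooth. Hence (2) gives
$$\log f_*(x)=-\varepsilon^{-2}I_0(\varepsilon x,\varepsilon^2,u,\gamma)+I_1(\varepsilon x,\varepsilon^2,u,\gamma),$$
with $I_0$ and $I_1$ smooth up to $|u|=1$. When its first two arguments are zero, $I_0$ vanishes, and so does $\nabla_zI_0$ because $I_0\ge0$.

Taylor's theorem now expands $\log f_*$ in powers $\varepsilon^j$, $j\ge0$, with coefficients that are polynomials in $x$ of degree at most $j+2$. The remainder and its stated derivatives are $O\{\varepsilon^7(1+|x|)^9\}$. The leading term is $\log\phi$, because the distribution converges weakly to $\mathcal N_p(0,I)$. Since $\log(f_*/\phi)$ is bounded on the stated region, exponentiation gives an expansion of the required form with some polynomial coefficients.

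To identify these coefficients, integrate against a monomial over $|x|\le\varepsilon^{-1/4}$. Every moment of $f_*$ stays bounded as $\varepsilon\to0$, so the omitted region contributes less than any power of $\varepsilon$. The $j$th coefficient therefore has the same Gaussian moments as $H[Q_j]$, and the two polynomials are equal. ∎

**Lemma A.2.** *The densities $f_*$ are uniformly bounded for $\nu\ge p+1$. At each parameter value, $f_*(x)$ is continuous in the parameters for almost every $x$.*

*Proof.* The function $\Psi_\gamma$ is a convex combination of $e^{y}-1-y$ and $e^{-y}-1+y$. The density of $Y$ is therefore at most $C\sqrt\nu\exp\{-\nu(e^{-|y|}-1+|y|)\}$. It follows that $\mathbb E W^{-p/2}\le C$, and that the density $k$ of $\log W$ satisfies $k(y)e^{-(p+1)y/2}\le C/\varepsilon$. The first bound gives $f_*\le C$ when $|u|^2\le1/2$.

Otherwise, let $\tau>0$ and split $x$ into its coordinate $x_1$ along $u$ and its orthogonal part $x_\perp$. Put $b=|u|/\varepsilon$ and $J(y)=be^{y/2}-(x_1+b)e^{-y/2}$. Then
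$$f_*(x)=(2\pi)^{-p/2}\int k(y)\,e^{-(p+1)y/2-|x_\perp|^2e^{-y}/2}\ \tau^{-1/2}e^{-J^2/(2\tau)}\,e^{y/2}\,dy.$$
If $x_1+b>0$, then $J$ is a bijection of $\mathbb R$ with $J'\ge be^{y/2}/2$. Taking $J/\sqrt\tau$ as the variable gives $f_*\le C$ and continuity up to $\tau=0$. If $x_1+b\le0$, then $J\ge be^{y/2}$ gives the same bound. If $x_1+b<0$, then $J$ is also bounded away from zero, so $f_*\to0$ as $\tau\to0$. By bounded convergence, these limits form the density for $\tau=0$.

Continuity at $\tau>0$, $\nu<\infty$ follows by dominated convergence, and continuity at $\nu=\infty$ follows from Lemma A.1. ∎

## Appendix B: The Likelihood and Its Derivatives

Let $\vartheta=(\pi_g,m_g,V_g)_{g\le G}$, and put
$$\delta=|\vartheta-\vartheta^0|+\sum_g(\varepsilon_g|u_g|+\varepsilon_g^2),$$
with components labelled so as to minimize $\delta$. Let $L(\vartheta-\vartheta^0)\in\mathcal T$ be the Gaussian mixture score in the direction $\vartheta-\vartheta^0$, and define
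$$h_\theta=L(\vartheta-\vartheta^0)+\sum_g\sigma_g[P_g],\qquad P_g=\varepsilon_gQ_1+\varepsilon_g^2q^2/8.$$
Here $Q_1$ is evaluated at $(u_g,\gamma_g)$. Because $Q_1\ge|u|/3$ at $\xi=u/|u|$, we have $c\delta\le\|h_\theta\|\le C\delta$.

Define $Z_n\in\mathcal E$ by $\langle Z_n,w\rangle=n^{-1/2}\sum_iw(X_i)$, so that $Z_n\to Z$ in distribution. We use the vector field
$$\mathcal D_0=(\vartheta-\vartheta^0)'\nabla_\vartheta+\sum_g\big(\tfrac12\varepsilon_g\partial_{\varepsilon_g}+\tfrac12u_g'\nabla_{u_g}-\gamma_g\partial_{\gamma_g}\big),$$
which satisfies $\mathcal D_0h_\theta=h_\theta$.

By (4) and parity, $\sum_{j\le6}\varepsilon^jQ_j-P_g=O(\varepsilon^2|u|^2+\varepsilon^3|u|+\varepsilon^4)=O(\delta^2)$. The same bound holds after applying $\mathcal D_0$. Combine Lemma A.1 with a second-order Taylor expansion in $\vartheta$. For $K$ large, $c$ small and $\delta(1+|x|)^K\le c$, this gives
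$$\frac{f_\theta}{f_0}=1+h_\theta+h_1+O\{\delta^3(1+|x|)^K\},\qquad\frac{\mathcal D_0f_\theta}{f_0}=h_\theta+h_2+O\{\delta^3(1+|x|)^K\},\tag{5}$$
where $h_1,h_2\in\mathcal E$ have norm $O(\delta^2)$. They have mean zero because the truncated expansion of $f_\theta$ integrates to one for every $\theta$. Since $\max_i|X_i|=O_P(\sqrt{\log n})$, (5) applies to all observations, with probability tending to one, when $\delta$ is bounded by a negative power of $n$.

**Lemma B.1.** *With probability tending to one,*
$$\ell(\theta)-\ell_0\le C\sqrt n\,\|Z_n\|\,\delta-cn\delta^2\quad\text{for all }\theta\in\Theta.\tag{6}$$
*For each $M$, uniformly over $\delta\le M/\sqrt n$,*
$$\ell(\theta)-\ell_0=\langle Z_n,\sqrt n\,h_\theta\rangle-\tfrac12\|\sqrt n\,h_\theta\|^2+o_P(1).\tag{7}$$

*Proof.* Where (5) holds,
$$\log(f_\theta/f_0)=h_\theta+h_1-\tfrac12h_\theta^2+O\{\delta^3(1+|x|)^{K_1}\}\tag{8}$$
for some $K_1$, and (7) follows by summation.

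Elsewhere we have $1\le C\delta(1+|x|)^K$, while $\log(f_\theta/f_0)\le C(1+|x|^2)$ by Lemma A.2. After increasing $K_1$, the right side of (8) is therefore an upper bound for every $x$. Summing and using the law of large numbers proves (6) for $\delta\le\delta_0$, where $\delta_0$ is a small constant.

Next, $f_\theta=f_0$ forces $\delta=0$. Indeed, each component then has all exponential moments. For finite $\nu$, the moment generating function of $f_*$ at $\xi\perp u$ is $\mathbb Ee^{qW/2}$, which is infinite for large $q$. So all components are Gaussian, and Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968).

Thus $\mathbb E\log(f_\theta/f_0)<0$ on the compact set $\{\delta\ge\delta_0\}$. Lemma A.2 supplies the semicontinuity and the integrable upper envelope for Wald's covering argument (van der Vaart, 1998, proof of Theorem 5.14). Hence $\ell-\ell_0\le-cn$ on this set with probability tending to one, which completes the proof of (6). ∎

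The next lemma rescales the derivatives within one component so that they remain informative for every relative size of $\varepsilon$ and $u$. For $\varepsilon>0$ and fixed $b\in\mathbb R^p$, define
$$\begin{aligned}
\mathcal D_1&=2\varepsilon^{-1}\,b'\nabla_u,& B^{(1)}&=(b'\xi)(q-\gamma t^2),\\
\mathcal D_2&=4\varepsilon^{-2}(\varepsilon\partial_\varepsilon-u'\nabla_u+2\gamma\partial_\gamma),& B^{(2)}&=(q-\gamma t^2)^2,\\
\mathcal D_3&=-6\varepsilon^{-1}(\varepsilon+|u|)^{-3}\,\partial_\gamma,& B^{(3)}&=\Big(\frac{t+\varepsilon q/2}{\varepsilon+|u|}\Big)^3.
\end{aligned}$$

**Lemma B.2.** *Uniformly over $\delta\le M/\sqrt n$, the operators for component $g$ satisfy*
$$n^{-1/2}\mathcal D_j\ell(\theta)=\langle Z_n-\sqrt n\,h_\theta,\ \sigma_g[B^{(j)}]\rangle+o_P(1),\qquad j=1,2,3.$$
*The same holds for a coordinate derivative in $\vartheta$, with the corresponding element of $\mathcal T$ in place of $\sigma_g[B^{(j)}]$.*

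*Proof.* Truncate $\mathcal Q$ after $\varepsilon^6$. We first show that $\mathcal D_j\mathcal Q=B^{(j)}+O(\varepsilon)$, coefficientwise in $\xi$.

For $j=1$, this is immediate from (4). For $j=2$, note that $\mathcal D_2$ annihilates $\varepsilon t$ and $\gamma t^2$. It therefore annihilates every term of $\varepsilon Q_1+\varepsilon^2Q_2$ in (4) except $\varepsilon^2(q-\gamma t^2)^2/8$. For $j=3$, equation (3) gives, before truncation,
$$\partial_\gamma\mathcal Q=\mathcal Q\sum_{i\ge3}\varepsilon^{i-2}(\partial_\gamma k_i)\frac{t_\varepsilon^i}{i!}=-\frac\varepsilon6\,t_\varepsilon^3\,\{1+O(\varepsilon)\}.$$
The claim follows because $t_\varepsilon=t+\varepsilon q/2-\varepsilon t^2/2$ has coefficients $O(\varepsilon+|u|)$.

Each $\mathcal D_j$ turns the remainder in Lemma A.1 into $O\{\varepsilon^3(1+|x|)^K\}$, and $\varepsilon=O(n^{-1/4})$. A first-order Taylor expansion in $\vartheta$ gives
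$$\mathcal D_jf_\theta/f_0=w+w_1+O\{n^{-3/4}(1+|x|)^K\},$$
where $w=\sigma_g[B^{(j)}]$ and $w_1\in\mathcal E$ has norm $O(n^{-1/4})$. The same form holds for derivatives in $\vartheta$. Multiply by $f_0/f_\theta=1-h_\theta+O\{n^{-1}(1+|x|)^{K_1}\}$, sum over the sample, and apply the law of large numbers to the products with $h_\theta$. ∎

**Lemma B.3.** *Let $h,w_1,\dots,w_k$ be smooth maps from a $d$-dimensional manifold to $\mathcal E$. Suppose that $k>d$ and that the $w_i$ are linearly independent at every point. Almost surely, there is no point at which $Z-h$ is orthogonal to all the $w_i$.*

*Proof.* The exceptional values of $Z$ form a smooth image of a vector bundle of total dimension $d+\dim\mathcal E-k<\dim\mathcal E$. They therefore form a null set. ∎

## Appendix C: Proofs of the Main Results

By the almost sure representation theorem, we may assume that $Z_n\to Z$ almost surely. We may also assume that the $o_P(1)$ terms above tend to zero for every integer $M$, and that the events above of probability tending to one hold eventually. We then argue for a fixed outcome.

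### C.1 Proof of Theorem 3.1

The proof has two parts.

**Part I.** Let $\theta$ be a root as in the statement. By (6), $\delta=O(n^{(\kappa-1)/2})$, so (5) applies to all observations. It gives
$$0=\mathcal D_0\ell=\sqrt n\,\langle Z_n,h_\theta+h_2\rangle-\sum_ih_\theta(X_i)^2+O(n\delta^3).$$
The sum is at least $cn\delta^2$. Hence $\sqrt n\,\delta\le C\|Z_n\|$.

**Part II.** Suppose that such roots exist for infinitely many $n$. Pass to a subsequence along which $\sqrt n\,h_\theta\to h$ and each component falls under one of two cases.

*Case A: $u/\varepsilon\to b_0\in\mathbb R^p$.* Then $u\to0$, and for some $v$,
$$\sqrt n\,P_g\to v\{(b_0'\xi)q/2+q^2/8\}.$$
The polynomials $B^{(j)}$ converge, up to positive factors, to
$$(b'\xi)q\quad(b\in\mathbb R^p),\qquad q^2,\qquad(b_0'\xi+q/2)^3.$$
By their degrees, these span a space of dimension $p+2$. All the limits are smooth functions of the $p+1$ parameters $(b_0,v)$.

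*Case B: $|u|/\varepsilon\to\infty$.* We may assume that $u/|u|\to\mathbf e$, $-\gamma|u|^2\to s$ and $\sqrt n\,\varepsilon|u|\to\alpha$. Then $\sqrt n\,\varepsilon^2\to0$, and
$$\sqrt n\,P_g\to\alpha\{(\mathbf e'\xi)q/2+s(\mathbf e'\xi)^3/6\}.$$
With $q_s=q+s(\mathbf e'\xi)^2$, the polynomials $B^{(j)}$ converge to
$$(b'\xi)q_s\quad(b\in\mathbb R^p),\qquad q_s^2,\qquad(\mathbf e'\xi)^3.$$
Because $p\ge2$, $q_s$ is not a multiple of $(\mathbf e'\xi)^2$, so these also span a space of dimension $p+2$. All the limits are smooth functions of the $p+1$ parameters $(\alpha,\mathbf e,s)$.

By Lemma B.2, $Z-h$ is orthogonal to $\mathcal T$ and, for each $g$, to the image under $\sigma_g$ of the limiting polynomials. These polynomials have no terms of degree below three. We thus have $\dim\mathcal T+G(p+2)$ independent orthogonality conditions, depending on $\dim\mathcal T+G(p+1)$ parameters. There are finitely many assignments of cases to components, and Lemma B.3 excludes each of them almost surely. ∎

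### C.2 Proof of Theorem 3.2

The proof has three parts.

**Part I.** We first study $\hat h$. For $a\ne0$, the cubic part of $P_{a,v,s}$ has Laplacian $\tilde a'\xi$, where $\tilde a=(p+2+s)a$. Its harmonic part is $s|\tilde a|/\{6(p+2+s)\}$ times that of $(\mathbf e'\xi)^3$, which is nonzero because $p\ge2$. Thus $(a,v,s)\mapsto P_{a,v,s}$ is a smooth embedding on $\{a\ne0,\ |s|\le1\}$.

Partition $\mathcal C_1\cup\mathcal C_2$ into the manifolds
$$\{a=0,\ v=0\},\qquad\{a=0,\ v>0\},\qquad\{a\ne0,\ v=s=0\},$$
$$\{a\ne0,\ v>0\},\qquad\{a\ne0,\ 0<|s|<1\},\qquad\{a\ne0,\ |s|=1\}.$$
This partitions $\mathcal K$ into finitely many product manifolds. The residual $Z-\hat h$ is orthogonal to the tangent space of the one containing $\hat h$.

If $a_g=0$, then $\hat h$ can also move within $\mathcal K$ in both directions $\pm\sigma_g[\xi_1q]$. If $a_g\ne0$ and $v_g=s_g=0$, it can move in both directions $\pm\sigma_g[(a_g'\xi)^3]$. In each case the residual is orthogonal to one further independent vector, which Lemma B.3 excludes. Hence every component is of type I or type II.

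The vector $\sigma_g[B_g]$ is also independent of the tangent space. For type I, $B_g$ has degree six and the tangent polynomials for component $g$ have degree at most four. For type II, these degrees are four and at most three. Lemma B.3 therefore gives $A_g\ne0$ almost surely.

To see that all four outcomes occur, take a point $h$ whose components are all of type I, or all of type II with $|s|<1$. Near $h$, the set $\mathcal K$ is a smooth manifold. Displace $h$ slightly, in either direction, along the normal part of $\sigma_g[B_g]$. The displaced point has unique nearest point $h$ and the corresponding sign of $A_g$. The type and the sign persist on a neighbourhood of that point.

**Part II.** By (6), maximization can be restricted to $\sqrt n\,\delta\le C\|Z_n\|$. This set is compact and $\ell$ is continuous on it by Lemma A.1. So $\hat\theta$ exists and $\hat\vartheta$ is $\sqrt n$-consistent.

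The limits of sequences $\sqrt n\,h_{\theta_n}$ are exactly the points of $\mathcal K$. To see this, note that $\sqrt n\,P_g=P_{a_n,v_n,s_n}$ with
$$a_n=\sqrt n\,\varepsilon u,\qquad v_n=\sqrt n\,\varepsilon^2,\qquad s_n=-\gamma|u|^2.\tag{9}$$
If $a_n$ is bounded and $v_n\to v>0$, then $u\to0$ and the limit lies in $\mathcal C_1$. If $v_n\to0$, it lies in $\mathcal C_2$.

Conversely, $P_{a,v,0}$ with $v>0$ is obtained from $\varepsilon^2=v/\sqrt n$ and $u=a/(\sqrt n\,\varepsilon)$, with any $\gamma$. The polynomial $P_{a,0,s}$ is obtained from $\varepsilon=|a|/\sqrt n$, $u=\mathbf e$ and $\gamma=-s$.

By (7), every limit point of $\sqrt n\,h_{\hat\theta}$ maximizes $2\langle Z,h\rangle-\|h\|^2$ over $\mathcal K$. Hence $\sqrt n\,h_{\hat\theta}\to\hat h$ and, because $\mathcal K$ is a cone, $2\{\ell(\hat\theta)-\ell_0\}\to\|\hat h\|^2$. The same argument with $\mathcal T$ in place of $\mathcal K$ treats the Gaussian mixtures and proves (iii). By the embedding in Part I, the quantities (9) evaluated at $\hat\theta$ converge to $(a,v,s)$ for each component.

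**Part III.** For type I, (9) gives $\hat u/\hat\varepsilon\to a/v$ and $\hat u\to0$. The three limits in (i) follow from (1) and $\nu\varepsilon^2\to1$. By Lemma B.2,
$$n^{-1/2}\mathcal D_3\ell(\hat\theta)\to A\,(1+|a|/v)^{-3}.$$
Thus $\partial_\gamma\ell(\hat\theta)$ eventually has the sign of $-A$. Maximality forces $\hat\gamma=-\operatorname{sign}A$.

For type II, Lemma B.2 gives $n^{-1/2}\mathcal D_2\ell(\hat\theta)\to A$. Up to a positive factor, $\mathcal D_2$ is the derivative at $\rho=1$ along the curve
$$(\varepsilon,u,\gamma)\mapsto(\rho\varepsilon,\ u/\rho,\ \rho^2\gamma).$$
We can increase $\rho$ unless $|\gamma|=1$, and decrease it unless $|u|=1$. If $A>0$, maximality therefore forces $|\hat\gamma|=1$, and (9) gives $\hat\gamma=-\operatorname{sign}s$ and $|\hat u|^2\to|s|$. If $A<0$, it forces $|\hat u|=1$.

In both cases $\hat u\to\sqrt r\,\mathbf e$ and $\sqrt n\,\hat\varepsilon\to|a|/\sqrt r$. Substitution in (1), together with $\nu\varepsilon^2\to1$, proves (ii). ∎

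### C.3 Proof of Corollary 4.1

For $G=1$, we have $\langle\sigma[P],\sigma[\tilde P]\rangle=\{P(\nabla)\tilde P\}(0)$, and we identify $P$ with $\sigma[P]$. Homogeneous polynomials of different degrees are orthogonal. For $|\mathbf e|=1$,
$$\|(\mathbf e'\xi)q\|^2=2(p+2),\qquad\langle(\mathbf e'\xi)q,(\mathbf e'\xi)^3\rangle=\|(\mathbf e'\xi)^3\|^2=6,\qquad\|q^2\|^2=8p(p+2).$$
We may therefore take
$$\langle Z,(\mathbf e'\xi)^3\rangle=\sqrt6\,F(\mathbf e),\qquad\langle Z,(\mathbf e'\xi)q\rangle=\sqrt{2(p+2)}\,\zeta'\mathbf e,\qquad\langle Z,q^2\rangle=\sqrt{8p(p+2)}\,\eta.$$

The projection of $Z$ on $\mathcal C_2$ has squared norm $M_p$. Its projection on $\mathcal C_1$ has squared norm $|\zeta|^2+\eta_+^2$ and parameters
$$a=\zeta\sqrt{2/(p+2)},\qquad v=\eta_+\sqrt{8/\{p(p+2)\}}.$$
Taking $s=0$ shows that $M_p\ge|\zeta|^2$. If equality holds and $\eta<0$, then $\hat h$ is of neither type, which has probability zero. Since $\eta$ is independent of $F$, it follows that $M_p>|\zeta|^2$ almost surely. Type I therefore has probability $\mathbb E\{1-\Phi(\sqrt{M_p-|\zeta|^2})\}<1/2$. Parts (i) and (ii) now follow from Theorem 3.2.

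For (iii), write $F=F_0+\sqrt{3/(p+2)}\,(\zeta'\mathbf e)|\mathbf e|^2$. The cubic $F_0$ is harmonic, has a rotation invariant law, and is independent of $\zeta$. The ratio defining $M_p$ equals
$$\frac{\{\zeta'\mathbf e+\rho F_0(\mathbf e)\}^2}{1+\rho^2(p-1)/(p+2)},\qquad \rho=\frac{s}{\sqrt{3(p+2)}+s\sqrt{3/(p+2)}}=\frac{s\{1+O(1/p)\}}{\sqrt{3p}}.$$

A union bound over a net of the sphere shows that the trilinear form with coefficients $g_{ijk}$ has norm $O_P(\sqrt p)$. Hence $\rho F_0$ and its first two derivatives are $O_P(1)$ on the unit ball. Since $|\zeta|^2/p\to1$, the maximizer of $\zeta'\mathbf e+\rho F_0(\mathbf e)$ lies within $O_P(p^{-1/2})$ of $\mathbf e_0=\zeta/|\zeta|$. Taylor expansion gives the maximum value
$$|\zeta|+\rho F_0(\mathbf e_0)+\frac{\rho^2|\nabla^\perp F_0(\mathbf e_0)|^2}{2|\zeta|}+O_P(1/p),$$
where $\nabla^\perp$ is the tangential gradient.

The variable $F_0(\mathbf e_0)$ is centred normal with variance $(p-1)/(p+2)$. The $p-1$ tangential derivatives are independent centred normal variables with variance $3-3/(p+2)$. Squaring and dividing, the maximum of the ratio over $\mathbf e$ is
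$$|\zeta|^2+\frac{2s}{\sqrt3}F_0(\mathbf e_0)+\frac{2s^2}3+o_P(1),$$
uniformly in $s$. Maximizing over $|s|\le1$ proves (iii). ∎
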